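\documentclass[twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbmat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Lyapunov Certificates for Primal-Dual Algorithms:\\ A Tangent-Plane Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Scoy, Simpson-Porco, and Lessard gave a linear matrix inequality (LMI) for certifying convergence rates of primal-dual algorithms on linearly constrained convex problems. We give a short, self-contained proof of their theorem. Convex interpolation and the matrix computation built on it are replaced by one observation about the tangent planes of two convex functions whose sum is a quadratic. The argument also shows that the LMI is infeasible as printed, because its multipliers omit the optimal point. We therefore prove both the printed statement and a corrected one that is not vacuous and retains every valid multiplier of the original.
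\end{abstract}

\section{Introduction}

Primal-dual methods solve a constrained problem by descending in the primal variable of a Lagrangian and ascending in the dual variable. They go back to the 1950s \cite{AHU}. Explicit geometric rates for particular variants have been derived from Lyapunov functions constructed by hand \cite{DH,AS,KS}.

Robust control offers a way to automate such constructions. The algorithm is viewed as a linear system in feedback with a gradient, and the gradient is replaced by quadratic inequalities that it satisfies \cite{LRP}. Interpolation conditions \cite{THG} supply these inequalities, and lifting allows them to be applied across several iterates \cite{lifting}.

The closest work to ours is \cite{VSL}, which applies this approach to primal-dual methods. Its main theorem states that feasibility of an LMI implies a given rate. The proof ends with a standard dissipation argument, which we keep. The work lies in showing that the multiplier terms of the LMI are nonnegative along the algorithm, and this is the part we simplify.

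\paragraph{Contributions:} For the problem
\begin{equation}\label{eq:opt}
  \operatorname*{minimize}_{x\in\real^n}\ f(x)\quad\text{subject to}\quad Ax=b,
\end{equation}
we prove \cite[Thm.~1]{VSL} for all algorithm parameters, all problem dimensions, and every lifting dimension. We use no interpolation theorem, convex conjugate, decomposition into permutations, or dimension reduction result.

The printed statement\footnote{Statements and equation numbers of \cite{VSL} refer to its arXiv version.} has three defects. Its gradient multipliers omit the optimal point, their skew-symmetric part lacks a necessary bound, and a sign in the second inequality is reversed. We show that the first defect makes the theorem vacuously true. Our main statement therefore also covers the version with all three corrected, which is the one with content.

\section{Primal-dual iterations and standing assumptions}

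The problem data are as in \cite{VSL}.
\begin{enumerate}
\item[(i)] $f\in\F(m,L)$ with $0<m\le L$. That is, $f$ is differentiable, $f-\frac m2\|\cdot\|^2$ is convex, and $\nabla f$ is $L$-Lipschitz.
\item[(ii)] $A\in\A(\slo,\shi)$ with $0<\slo\le\shi$. That is, $A\in\real^{r\times n}$ has full row rank and singular values in $[\slo,\shi]$.
\end{enumerate}
Let $(x_\star,\lambda_\star)$ be the primal-dual solution of \eqref{eq:opt}, so that $Ax_\star=b$ and $\nabla f(x_\star)+A^\tp\lambda_\star=0$. Given $\alpha_x,\alpha_\lambda>0$, $\mu\ge0$, and $\gamma\in[0,2]$, the algorithm is
\begin{equation}\label{eq:alg}
\begin{aligned}
x_{k+1}&=x_k-\alpha_x\bigl[\nabla f(x_k)+A^\tp\lambda_k\\
       &\hspace{6.5em}+\mu A^\tp(Ax_k-b)\bigr],\\
\tilde x_k&=x_k+\gamma(x_{k+1}-x_k),\\
\lambda_{k+1}&=\lambda_k+\alpha_\lambda(A\tilde x_k-b).
\end{aligned}
\end{equation}

\subsection{Literature on known proofs}

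We know of no proof of the theorem besides that of \cite{VSL}. Its main ingredient, a quadratic inequality for gradients, goes back to Willems and Brockett \cite{WB} and remains in use \cite[Lem.~2]{AGES}. Two derivations serve as points of comparison.

First, \cite{VSL} quotes the interpolation theorem \cite{THG} and writes its condition for each pair of points as a $4\times4$ quadratic form. It embeds these forms in a larger matrix, sums them by a computation left to the reader, and separates the symmetric and skew-symmetric parts of the weights.

Second, Lee and Seiler \cite[Lems.~4 and~8]{LS} reach cyclic monotonicity through a chain of transformations of $f$, using the conjugate duality between smoothness and strong convexity. They then apply the Birkhoff--von Neumann theorem.

Our Proposition~\ref{prop:objective} is the same known inequality. We take its factored form, and the device of appending the optimal point, from \cite{LS}. Splitting a quadratic into two convex functions is classical \cite{BC}, as is optimizing the gap between an upper and a lower bound on $f$ \cite[Thm.~2.1.5]{Nes}. That gap is the slack in the interpolation condition of \cite{THG}. The simplification comes from writing the tangent planes in slope-intercept form. The gap then has only one term that couples the two points, so the summation is immediate.

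\section{Convergence analysis}

Let $K=A^\tp A$, and let $\Pi$ be the orthogonal projector onto the range of $A^\tp$. Set $\phi(y)=f(x_\star+y)-\nabla f(x_\star)^\tp y$, so that $\phi\in\F(m,L)$ and $\nabla\phi(0)=0$. Define
\begin{gather*}
p_k=\Pi(x_k-x_\star),\qquad q_k=(I-\Pi)(x_k-x_\star),\\
\nu_k=-A^\tp(\lambda_k-\lambda_\star).
\end{gather*}
By the optimality conditions, the bracket in \eqref{eq:alg} equals $\nabla\phi(p_k+q_k)-\nu_k+\mu Kp_k$. Applying $\Pi$ and $I-\Pi$ to the primal update and $-A^\tp$ to the dual update gives the linear system
\begin{equation}\label{eq:G}
\begin{aligned}
p_{k+1}&=p_k+\alpha_x(\nu_k-u_k^1-\mu u_k^3),\\
q_{k+1}&=q_k-\alpha_xu_k^2,\\
\nu_{k+1}&=\nu_k-\alpha_\lambda u_k^4,\\
(y_k^1,\dots,y_k^4)&=\bigl(p_k,\,q_k,\,p_k,\,p_k+\gamma(p_{k+1}-p_k)\bigr),
\end{aligned}
\end{equation}
in feedback with
\begin{equation}\label{eq:feedback}
\begin{aligned}
u_k^1&=\Pi\nabla\phi(y_k^1+y_k^2), & u_k^3&=Ky_k^3,\\
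u_k^2&=(I-\Pi)\nabla\phi(y_k^1+y_k^2), & u_k^4&=Ky_k^4.
\end{aligned}
\end{equation}
With scalar signals and free inputs, \eqref{eq:G} is the system $G$ of \cite{VSL}. Here all signals lie in the same space $\real^n$, so each of the $n$ coordinates is a trajectory of $G$.

\subsection{Lifted dynamics}

From now on we write signals as rows. For a fixed $\ell\ge1$, let $Y_k^i$ be the matrix with rows $y_k^i,\dots,y_{k-\ell+1}^i$, and define $U_k^i$ in the same way. The lifted system $\mathbf G$ takes the four inputs of $G$ to these eight windows.

Fix a realization $(\mathbf A,\mathbf B,\mathbf C,\mathbf D)$ of $\mathbf G$ for scalar signals, with state $\xi\in\real^{\mathbf n}$. It need not be minimal. For signals in $\real^n$, it acts column by column on a state in $\real^{\mathbf n\times n}$.

\subsection{Multipliers}

For $R$ symmetric and $S$ skew-symmetric, define
\[
M(c,d;R,S)=\bmat{-2cd&c+d\\c+d&-2}\otimes R+\bmat{0&S\\S^\tp&0}.
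\]
The quadratic form of such a matrix $M$ is
\begin{equation}\label{eq:form}
\begin{aligned}
M[Y,U]&:=\tr\sbmat{Y\\U}^\tp M\sbmat{Y\\U}\\
&\phantom{:}=2\tr\bigl((dY-U)^\tp R(U-cY)+Y^\tp SU\bigr).
\end{aligned}
\end{equation}
Both propositions below are proved in the appendix.

\paragraph{Objective function.}
Take $M=M(m,L;R,S)$. Skew-symmetry of $S$ gives
\[
\tr\,(LY-U)^\tp S(U-mY)=(L-m)\tr Y^\tp SU.
\]
If $m<L$, then with $N=R+S/(L-m)$ we obtain
\begin{equation}\label{eq:factored}
M[Y,U]=2\tr\,(LY-U)^\tp N(U-mY).
\end{equation}
Let $\M_\F^\star$ be the set of such $M$ for which $N$ is \emph{doubly hyperdominant}, meaning that its off-diagonal entries are nonpositive and its row and column sums are nonnegative. When $m=L$, we allow all $R$ and $S$.

\begin{proposition}[Objective multipliers]\label{prop:objective}
Let $\phi\in\F(m,L)$ satisfy $\nabla\phi(0)=0$. If $Y$ has rows $y_1,\dots,y_\ell$ and $U$ has rows $\nabla\phi(y_1),\dots,\nabla\phi(y_\ell)$, then $M[Y,U]\ge0$ for all $M\in\M_\F^\star$.
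\end{proposition}

The set $\M_\F$ printed in \cite{VSL} instead requires $R_{ij}\le0$ for $i\ne j$ and $R\one=S\one=0$. We compare the two sets in Section~\ref{sec:results}.

\paragraph{Constraint matrix.}
As in \cite{VSL}, let $\M_\A$ be the set of matrices $M(\slo^2,\shi^2;R,S)$ with $R\succeq0$ and with $R,S$ of size $2\ell\times2\ell$. These are the usual scalings for a real uncertain parameter \cite{FTD}.

\begin{proposition}[Constraint multipliers]\label{prop:constraint}
Let $A\in\A(\slo,\shi)$. If the rows of $Y\in\real^{2\ell\times n}$ lie in the range of $A^\tp$, then $M[Y,YK]\ge0$ for all $M\in\M_\A$.
\end{proposition}

\subsection{Linear matrix inequality}

The windows $Y^i,U^i$ are the blocks of $\mathbf C\xi+\mathbf Du$. The multiplier terms \cite[Eqs.~(12) and~(14)]{VSL} are the following quadratic forms in $(\xi,u)$:
\begin{align*}
s_f(M)&=M[Y^1,U^1]+M[Y^2,U^2],\\
s_A(M)&=M\Bigl[\sbmat{Y^3\\Y^4},\sbmat{U^3\\U^4}\Bigr].
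\end{align*}
For symmetric $P$, put $V(\xi)=\tr\xi^\tp P\xi$. Given a sign $\varepsilon$, the LMI requires that for all $(\xi,u)\in\real^{\mathbf n}\times\real^4$,
\begin{subequations}\label{eq:lmi}
\begin{align}
V(\mathbf A\xi+\mathbf Bu)+s_f(M_1)+s_A(M_3)&\le\rho^2V(\xi),\label{eq:lmi1}\\
\|\xi\|^2+\varepsilon s_f(M_2)+\varepsilon s_A(M_4)&\le V(\xi).\label{eq:lmi2}
\end{align}
\end{subequations}
Summing over columns extends \eqref{eq:lmi} to matrices $\xi$ and $u$, with the Frobenius norm.

\begin{theorem}[Analysis]\label{thm:main}
Let $\rho\in(0,1)$. Suppose that \eqref{eq:lmi} holds with $M_3,M_4\in\M_\A$ and either
\begin{enumerate}
\item[(a)] $\varepsilon=1$ and $M_1,M_2\in\M_\F^\star$, or
\item[(b)] $\varepsilon=\pm1$ and $M_1,M_2\in\M_\F$.
\end{enumerate}
Then for all $f\in\F(m,L)$, $A\in\A(\slo,\shi)$, $b\in\real^r$, and all initial points, the iterates of \eqref{eq:alg} satisfy
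\[
\|x_k-x_\star\|+\|\lambda_k-\lambda_\star\|=O(\rho^k).
\]
Moreover, case (b) never occurs.
\end{theorem}

Case (b) with $\varepsilon=-1$ is \cite[Thm.~1]{VSL} as printed. Case (a) is the corrected theorem.

\begin{proof}
Start \eqref{eq:G} and the realization of $\mathbf G$ from rest at time $-1$, and give them the same inputs. The realization then outputs the windows of \eqref{eq:G}. Any desired state $(p_0,q_0,\nu_0)$ is produced by the input
\[
u_{-1}=-(p_0/\alpha_x,\ q_0/\alpha_x,\ 0,\ \nu_0/\alpha_\lambda).
\]
Suppose the later inputs make the four terms $s_f(M_1)$, $s_A(M_3)$, $\varepsilon s_f(M_2)$, $\varepsilon s_A(M_4)$ nonnegative for all $k\ge\ell$. Then \eqref{eq:lmi} gives
\[
\|\xi_k\|^2\le V(\xi_k)\le\rho^{2(k-\ell)}V(\xi_\ell),\qquad k\ge\ell.
\]
The outputs $y_k^1=p_k$ and $y_k^2=q_k$ have no direct feedthrough, so they are fixed linear functions of $\xi_k$. Hence
\begin{equation}\label{eq:decay}
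\|p_k\|+\|q_k\|=O(\rho^k).
\end{equation}

In case (a), use the initial state of the algorithm and its inputs \eqref{eq:feedback}. The rows of $Y_k^1,U_k^1$ are orthogonal to those of $Y_k^2,U_k^2$, so
\[
s_f(M)=M[Y_k^1+Y_k^2,\,U_k^1+U_k^2].
\]
For $k\ge\ell$, Propositions~\ref{prop:objective} and~\ref{prop:constraint} thus make all four terms nonnegative, and \eqref{eq:decay} gives $\|x_k-x_\star\|=O(\rho^k)$. By \eqref{eq:feedback}, $u_k^1$ and $u_k^3$ are also $O(\rho^k)$. The first line of \eqref{eq:G} then yields $\slo\|\lambda_k-\lambda_\star\|\le\|\nu_k\|=O(\rho^k)$.

In case (b), use scalar signals with $(p_0,q_0,\nu_0)=(0,1,0)$ and $u_k=0$ for $k\ge0$. The state of \eqref{eq:G} stays constant. For $k\ge\ell$ we have $Y_k^2=\one$, and all other windows are zero. Therefore $s_A(M)=0$ for $M\in\M_\A$, and $s_f(M)=-2mL\,\one^\tp R\one=0$ for $M\in\M_\F$. Now \eqref{eq:decay} contradicts $q_k=1$.
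\end{proof}

\section{Results on the corrected LMI}\label{sec:results}

We now check that case (a) loses no valid multiplier and can be satisfied. The proof of Theorem~\ref{thm:main} does not depend on this section.

\paragraph{The sign.} The proof in \cite{VSL} infers $V(\xi)\ge\|\xi\|^2$ from \eqref{eq:lmi2} and nonnegativity of the multiplier terms. That inference requires $\varepsilon=1$, which is also the sign in the earlier paper \cite[Eq.~(2b)]{lifting}.

\paragraph{The multipliers.} Every member of $\M_\F$ that is nonnegative on all gradient samples belongs to $\M_\F^\star$. For $m=L$ this holds by definition. For $m<L$, take $\phi(y)=\frac m2y^2$ on $y\ge0$ and $\phi(y)=\frac L2y^2$ on $y<0$. For $i\ne j$, the samples $Y=e_i-e_j$ have gradients $U=me_i-Le_j$, and \eqref{eq:factored} gives
\[
M[Y,U]=-2(L-m)^2N_{ij}.
\]
Nonnegativity forces $N_{ij}\le0$, and the row and column sums of $N$ vanish because $R\one=S\one=0$.

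For $\ell\ge3$, the set $\M_\F$ contains matrices with $R=0$ and $S\ne0$, which fail this test. The missing bound is $|S_{ij}|\le(L-m)|R_{ij}|$. The positive row and column sums allowed in $\M_\F^\star$ amount to including the optimal point among the samples, as Appendix~\ref{app:objective} shows.

\paragraph{Feasibility.} Fix any $\rho\in(0,1)$. Set $\mu=0$, and set $\ell,m,L,\slo,\shi,\alpha_x,\alpha_\lambda,\gamma$ equal to $1$. Choose $\xi=(p,q,\nu)$, $V=p^2+q^2+2\rho^{-2}\nu^2$, and $M_2=M_4=0$, so that \eqref{eq:lmi2} holds. Taking $R=tI$ and $S=0$ in $M_1$ and $M_3$ gives
\[
s_f(M_1)+s_A(M_3)=-2t\|u-y\|^2.
\]
When $u=y$, the next state is $\xi_+=(\nu,0,0)$, and
\[
V(\xi_+)-\rho^2V(\xi)=-\rho^2(p^2+q^2)-\nu^2.
\]
A Schur complement in the coordinates $(\xi,u-y)$ shows that \eqref{eq:lmi1} holds strictly for large $t$. It therefore still holds for nearby parameters, including ones with $m<L$ and $\slo<\shi$.

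\section{Conclusion}

The certificate of \cite{VSL} rests on two elementary facts: a convex function lies above its tangent planes, and a symmetric matrix has an orthonormal eigenbasis. One dissipation estimate, applied to two trajectories, proves both the corrected theorem and the printed one. Implementations should use the LMI of case (a). We have not recomputed the numerical rates reported in \cite{VSL}.

\appendix

\section{Proof of Proposition \ref{prop:objective}}\label{app:objective}

The functions $g=\phi-\frac m2\|\cdot\|^2$ and $h=\frac L2\|\cdot\|^2-\phi$ are convex, the second because its gradient is monotone by Cauchy--Schwarz. If $m=L$, then $g=-h$ is affine with $\nabla g(0)=0$, so $U=mY$ and \eqref{eq:form} vanishes.

Let $m<L$, and put $v_j=\nabla g(y_j)$ and $w_i=\nabla h(y_i)$. By \eqref{eq:factored}, we must show that $\sum_{i,j}N_{ij}\langle w_i,v_j\rangle\ge0$. Append the sample $y_0=0$, and border $N$ with one row and one column so that all row and column sums are zero. The off-diagonal entries remain nonpositive. The sum is unchanged because $v_0=w_0=0$.

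Write the tangent plane of $g$ at $y_j$ as $\langle v_j,z\rangle-\beta_j$, and that of $h$ at $y_i$ as $\langle w_i,z\rangle-\eta_i$. The sum of these planes lies below $g+h=\frac{L-m}2\|\cdot\|^2$, and touches it at $y_i$ when $i=j$. Hence the gap
\begin{align*}
\delta_{ij}&=\min_z\Bigl\{\tfrac{L-m}2\|z\|^2-\langle w_i+v_j,z\rangle+\eta_i+\beta_j\Bigr\}\\
&=\eta_i+\beta_j-\frac{\|w_i+v_j\|^2}{2(L-m)}
\end{align*}
satisfies $\delta_{ij}\ge0$ and $\delta_{ii}=0$. Terms that depend on only one index vanish when summed against $N$, so
\[
0\le-(L-m)\sum_{i,j}N_{ij}\delta_{ij}=\sum_{i,j}N_{ij}\langle w_i,v_j\rangle.\tag*{$\square$}
\]

\section{Proof of Proposition \ref{prop:constraint}}

Evaluate the trace in \eqref{eq:form}, with $U=YK$, in an orthonormal eigenbasis of $K$. If $Kv=\sigma^2v$ and $w=Yv$, then $Uv=\sigma^2w$. Since $w^\tp Sw=0$, the vector $v$ contributes
\[
2(\shi^2-\sigma^2)(\sigma^2-\slo^2)\,w^\tp Rw.
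\]
Either $\sigma\in[\slo,\shi]$, or $v\in\ker A$ and $w=0$. In both cases the contribution is nonnegative.\hfill$\square$

\end{document}
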